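# Global Support Vector Machines Are Not Pointwise Consistent: A Threshold at Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganti and Gray gave conditions under which a local support vector machine eventually predicts the Bayes label at a given test point. We show that the ordinary Gaussian SVM lacks this property, even when the two classes are uniform on concentric balls. For every fixed kernel width and every polynomial regularization schedule, its output at the centre oscillates around the Bayes label with amplitude of exact order $(\log n/\log\log n)^{d-4}$, in every dimension $d\ge3$. The centre is therefore eventually classified correctly in dimension three, and is misclassified infinitely often from dimension five on. We also show that, for a general class of smooth kernels and bandwidth schedules, there is a noiseless distribution on which almost every point is misclassified infinitely often. A smoothing kernel removes both failures.

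## 1 Introduction

A classifier trained on an i.i.d. sample $(x_1,y_1),\dots,(x_n,y_n)$ from a distribution $P$ on $\mathbb R^d\times\{-1,1\}$ can be consistent in two senses. Its risk may converge to the Bayes risk, or its prediction at a given point $x_0$ may eventually equal the Bayes label. Support vector machines (SVMs) have the first property [13]. Ganti and Gray [4] studied the second for local SVMs (LSVMs), which weight each example by its proximity to $x_0$. They regarded the two kinds of guarantee as not comparable, and they stressed that locality comes from the smoothing kernel and not from the Mercer kernel.

This leaves open whether the smoothing kernel is needed at all. A Gaussian Mercer kernel also decays with distance, and every risk consistent method is local in an averaged sense [16]. One might expect the Gaussian SVM to be correct at least at points deep inside a class, where the density and the noise level are constant. We show that this is false. The paper has three results.

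- Theorem 1 (Section 3) determines the exact order of the SVM's error at the centre of two concentric classes. The error tends to zero below dimension four, stays bounded without converging in dimension four, and is unbounded in both directions above it. In the last case the point farthest from the decision boundary within its class receives the wrong label, with arbitrarily large margin.
- Theorem 11 (Section 4) shows that, on a worst-case distribution, pointwise consistency fails almost everywhere. This holds in every dimension, for a large class of smooth kernels, and also when the kernel width shrinks.
- Proposition 12 records that an LSVM with a Gaussian Mercer kernel is pointwise consistent on all these distributions.

## 2 Formulation of Global and Local SVMs

Let $H$ be the reproducing kernel Hilbert space of a Mercer kernel $k$, and let $L(v)=(1-v)_+$. The LSVM of [4] labels $x_0$ by the sign at $x_0$ of

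$$\arg\min_{f\in H}\ \frac{\lambda_n}2\|f\|^2+\frac1n\sum_{i=1}^nL(y_if(x_i))\,K(x_i,x_0,\sigma_n).\tag{1}$$

Taking $K\equiv1$ gives the global SVM without offset, which we denote by $\hat f_n$.

**Related Work.** Risk consistency is known for global SVMs [13] and for SVMs trained on nearest neighbours [5], and Blaschzyk and Steinwart [2] give rates for SVMs trained on cells. These results average over the test point. Almost everywhere consistency is classical for local averaging rules [3]. For linear kernel methods, Vazquez and Bect [15] relate pointwise consistency of interpolation to Lebesgue constants. Hou and Li [6] construct kernels for which the worst-case pointwise bias of ridge regression diverges.

The closest analogue of Theorem 1 is the Pinsky phenomenon [9]: spherical Fourier inversion of the indicator of a ball converges at the centre only for $d\le2$. That problem is linear and has an explicit solution. The hinge loss gives a nonlinear problem with no such formula, and the threshold is different.

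We borrow several classical devices. Counting the sign changes of a dual solution comes from $L_1$ approximation and total positivity [7]. Dividing a function by its zeros is standard for orthogonal polynomials. The integration by parts in Lemma 4 follows Pohozaev [10]. Theorem 11 uses the fact that smooth kernel methods become polynomial fits on small clusters, known as the flat limit [1].

**Notation.** Write $\eta(x)=\mathbb P[y=1\mid x]$, $\mathcal R(f)=\mathbb E L(yf(x))$ and $J_\lambda(f)=\frac\lambda2\|f\|^2+\mathcal R(f)$. The Bayes hinge risk is $\mathcal R^*$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $\lambda$.

## 3 Pointwise Inconsistency of Gaussian SVMs

We work under the following assumptions.

- **A0:** $d\ge2$, and $k$ is a Gaussian kernel of fixed width. After rescaling the space, $k(x,x')=e^{-\|x-x'\|^2}$.
- **A1:** $P(dx,\pm1)=p_\pm(\|x\|^2)\,dx$. For some $0<t_0<T$, the function $p_-$ is positive and Lipschitz on $[0,T]$ and zero beyond $T$. The function $p_+$ is Lipschitz and larger than $p_-$ on $[0,t_0]$, and zero beyond $t_0$.
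- **A2:** $\lambda_n=\lambda_1n^{-\beta}$ for some $\lambda_1,\beta>0$.

For example, A1 holds if the classes are equally likely, the negative class is uniform on a ball, and the positive class is uniform on any smaller concentric ball. The Bayes label is $+1$ throughout the inner ball.

**Theorem 1.** *Assume A0–A2, and let $N_n=\log n/\log\log n$. There are constants $c,C>0$ such that the following hold almost surely.*

1. *For all large $n$, $\ |\hat f_n(0)-1|\le CN_n^{d-4}$.*
2. *If $d\ge3$, each of the inequalities $\hat f_n(0)\le1-cN_n^{d-4}$ and $\hat f_n(0)\ge1+cN_n^{d-4}$ holds for infinitely many $n$.*

*In particular, $\hat f_n(0)\to1$ if and only if $d\le3$. For $d\ge5$ we have $\liminf\hat f_n(0)=-\infty$.*

### 3.1 Discussion of Theorem 1

For $\beta<1/2$ the risk of $\hat f_n$ converges to the Bayes risk [13], so the theorem separates the two notions of consistency. The case $\beta=1$ corresponds to a fixed cost parameter.

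The failure is not caused by unlucky samples. The bad sample sizes form a deterministic sequence, and for $d\ge5$ the probability of misclassifying the centre tends to one along it.

In the uniform example the density and $\eta$ are constant around the centre. The error is produced by the decision boundary, which is a fixed distance away. The solution oscillates throughout the inner ball, and the oscillations grow towards the centre, where they affect little probability mass.

### 3.2 Overview of the Proof of Theorem 1

The proof has four steps.

1. The population solution behaves like a polynomial in $\|x\|^2$ of degree about $N_n$. An integration by parts then gives the upper bound (Lemmas 2–4).
2. We locate the zeros of one minus the solution, viewed as an entire function of $\|x\|^2$. In a large disc, all but at most one of them lie in $(0,t_0)$ (Lemmas 5–7).
3. As $\lambda$ decreases, new zeros enter this disc one at a time along the negative axis. At each entry the error at the centre is large, and its sign alternates (Lemmas 8 and 9).
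4. We pass to the empirical solution (Lemma 10). To make this possible, the first three steps are carried out for a slightly perturbed objective.

Throughout, $\lambda$ is sufficiently small, and

$$\Lambda=\log\tfrac1\lambda,\qquad N=\frac{\Lambda}{\log\Lambda},\qquad D=\lceil2N\rceil,\qquad m=\lfloor N/10\rfloor,\qquad \kappa=\frac N{200}.$$

Then $e^{CN}=\lambda^{-o(1)}$, and $\lceil vN\rceil!=\lambda^{-v+o(1)}$ for fixed $v>0$. We write $\epsilon_\lambda$ for any quantity that is $O(\lambda^b)$ for some fixed $b>0$. Thus $e^{CN}\epsilon_\lambda=\epsilon_\lambda$.

**Radial functions.** Put $t=\|x\|^2$, $\alpha=d/2-1$ and $\omega=\pi^{d/2}/\Gamma(d/2)$, so that $dx$ becomes $\omega t^\alpha dt$. Averaging $k(x,x')$ over rotations of $x'$ gives

$$e^{-t-t'}\sum_j\frac{(tt')^j}{c_j},\qquad c_j=j!\,\frac{\Gamma(j+d/2)}{\Gamma(d/2)}.$$

Hence the radial elements of $H$ are the functions $f=e^{-t}F(t)$ with $F=\sum_jF_jt^j$ and

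$$\|f\|^2=\|F\|^2:=\sum_jc_jF_j^2<\infty .$$

We have $c_{j+1}/c_j=(j+1)(j+d/2)$ and $(j!)^2\le c_j\le C(j+1)^d(j!)^2$.

With $g=1-f$, the excess hinge risk is $\omega\int_0^T\ell(t,g(t))\,t^\alpha dt$, where

$$\ell(t,g)=\begin{cases}p_+g_++p_-(2-g)_+-2p_-,&t\le t_0,\\ p_-(2-g)_+,&t>t_0.\end{cases}$$

For $t\le t_0$ we have $c|g|\le\ell(t,g)\le C|g|$.

**Tilted solutions.** Fix $a=\min\{1/4,1/(8\beta)\}$. For $|\theta|\le\lambda^a$, let $f_{\lambda,\theta}$ minimize $J_\lambda(f)+\theta(1-f(0))$ over $H$. It is unique, and hence radial. In Lemmas 2–8, $f$ is such a solution, all constants are uniform in $\theta$, and

$$g=1-f,\qquad G=e^tg=e^t-F,\qquad B=\lambda\|f\|^2,\qquad E=\mathcal R(f)-\mathcal R^*,$$

$$s=p_+\mathbf 1[g>0]-p_-\mathbf 1[g<2],\qquad S=\omega t^\alpha e^{-t}s .$$

On $(0,t_0)$ the function $s$ has the sign of $g$, and $|s|\ge c$. On $(t_0,\infty)$ we have $s\le0$.

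**Polynomials.** We need four standard facts. In the first three, $\Pi$ is a polynomial of degree at most $r$, where $r\ge1$.

- **(P1)** For a fixed interval $I$ and a fixed complex disc, $|\Pi|\le C^r\int_I|\Pi|$ on the disc. This follows by expanding $\Pi$ in Legendre polynomials.
- **(P2)** By Markov's inequality, $|\Pi|\ge\frac12\max_I|\Pi|$ on a subinterval of $I$ of length $c|I|/r^2$.
- **(P3)** For $d\ge3$, $|\Pi(0)|\le Cr^{d-2}\int_0^{t_0}|\Pi|t^{\alpha-1}dt$. Indeed, with $\tau(\phi)=\Pi(t_0\sin^2\phi)\cos\phi$, the integral equals $c\int_0^{\pi/2}|\tau|\sin^{d-3}\phi\,d\phi$. By Bernstein's inequality, $|\tau|\ge\frac12\max|\tau|$ on a subinterval of length $c/r$.
- **(P4)** The formula $A_r(\sin^2\phi)=\bigl(\sin r\phi/(r\sin\phi)\bigr)^2$ defines a polynomial of degree $r-1$ with $A_r(0)=1$. It satisfies $0\le A_r(v)\le\min\{1,(r^2v)^{-1}\}$ on $[0,1]$, and $A_r(v)\ge1$ for $v\le0$.

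**Lemma 2.** *We have $B\le4$. On every fixed disc, $|G|\le e^{CN}$, and $G$ is within $C\lambda$ of its Taylor polynomial of degree $D$. If $\|\Psi\|<\infty$, then*

$$\int\Psi S\,dt=\lambda\langle F,\Psi\rangle-\theta\Psi(0).\tag{2}$$

*Proof.* Let $J=J_\lambda(f)$. Since $|F_j|\le\|f\|/j!$ and $\|f\|\le(1+J)/\sqrt\lambda$, the Taylor remainder of $F$ is at most $\lambda(1+J)$ on a fixed disc. Both densities are bounded below on the inner ball, so $\int_{t_0/2}^{t_0}|F|\le CJ$. Now (P1) gives $|F|\le e^{CN}(1+J)$ on the disc.

Comparison with the zero function gives $J\le1+\theta f(0)\le1+\epsilon_\lambda(1+J)$. So $J\le2$, and the bounds follow.

The function $g$ is analytic and tends to $1$ at infinity, so $\{g=0\}$ and $\{g=2\}$ are null sets. The objective is therefore differentiable at $f$, and (2) is its first-order condition. ∎

In particular, the moments $\mu_j=\int t^jS\,dt$ satisfy

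$$\mu_j=\lambda c_jF_j-\theta\mathbf 1[j=0],\qquad |\lambda c_jF_j|\le2\sqrt{\lambda c_j},\qquad|\mu_j|\le CT^j.\tag{3}$$

**Lemma 3.** *We have $B\le CN^{-2}$, $\ cN^{-2}\le E\le CN^{-2}$, and $\int|t_0-t||GS|\,dt\ge cN^{-4}$. There is a $t_1\in[t_0,t_0+CN^{-2}]$ with $g(t_1)\ge1$.*

*Proof.* Consider $f^\circ=e^{-t}F^\circ$, where

$$F^\circ(t)=\bigl(1-2A_m(1-t/t_0)^2\bigr)\sum_{j\le m}\frac{t^j}{j!}.$$

The degree of $F^\circ$ is at most $3m$, and its coefficients are at most $e^{CN}$ by (P1). Since $c_{3m}=\lambda^{-0.6+o(1)}$, we get $\lambda\|f^\circ\|^2=\epsilon_\lambda$. By (P4), $|1-f^\circ|\le2A_m(1-t/t_0)^2+\epsilon_\lambda$ on $[0,t_0]$, and $f^\circ\le-1+\epsilon_\lambda$ on $[t_0,T]$. Hence $J_\lambda(f^\circ)\le\mathcal R^*+CN^{-2}$. The tilt contributes $\epsilon_\lambda$ at both $f$ and $f^\circ$, so $E+B/2\le CN^{-2}$.

Let $t_1$ be the first $t\ge t_0$ with $g(t)\ge1$. On the outer shell $\ell\ge c$ wherever $g<1$, so $t_1\le t_0+CE$. Apply (P2) to the Taylor polynomial of $G$ on $[t_0/2,t_1]$. It gives a subinterval of length $cN^{-2}$ on which $|g|\ge c$. There $\ell\ge c$ and $|s|\ge c$ almost everywhere. Integrating over this subinterval gives both lower bounds. ∎

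For $d\ge3$, define $I=\int_0^{t_0}(t_0-t)t^{\alpha-1}|g|\,dt$.

**Lemma 4.** *We have $|g(0)|\le CN^{d-4}$. If $d\ge3$ and $g\ge2$ on $[t_0+N^{-1/2},T]$, then $I+NB\ge cN^{-2}$.*

*Proof.* We apply (2) to $\Psi=(t-t_0)(F'-F)$, for which $e^{-t}\Psi=(t_0-t)g'$. By (3), $\lambda c_jF_j^2\le CT^{2j}/(\lambda c_j)$ for $j\ge1$. Thus $\|\Psi\|<\infty$ and $\lambda\sum_jjc_jF_j^2\le DB+\epsilon_\lambda$.

The formula for $c_{j+1}/c_j$ and the arithmetic–geometric mean inequality give

$$\|F'\|\le\|F\|,\qquad\langle F,tF'\rangle=\sum_jjc_jF_j^2,\qquad|\langle F,tF\rangle|\le\sum_j\Bigl(j+\frac d4\Bigr)c_jF_j^2 .$$

Consequently

$$-CB-\epsilon_\lambda\le\int\Psi S\,dt\le CNB+\epsilon_\lambda.\tag{4}$$

Put $u(t)=\ell(t,g(t))$. It is Lipschitz on each side of $t_0$, and $u'=sg'+O(u)$ almost everywhere by A1. Integrate by parts on each side. The factor $t_0-t$ removes the boundary terms at $t_0$, so

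$$\begin{aligned}\int\Psi S\,dt={}&E-\omega\alpha\int_0^T(t_0-t)t^{\alpha-1}u\,dt-\omega t_0u(0)\mathbf 1[d=2]\\&-\omega(T-t_0)T^\alpha u(T)+O\Bigl(\int_0^T|t-t_0|\,t^\alpha u\,dt\Bigr).\end{aligned}\tag{5}$$

The term with the factor $\alpha$ is absent when $d=2$.

Combine (5) with the lower bound in (4), using $u(T)\ge0$ and Lemma 3. For $d=2$ this gives $|g(0)|\le CN^{-2}$. For $d\ge3$ it gives $I\le CN^{-2}$. Then (P3), applied to $t_0-t$ times the Taylor polynomial of $G$, gives $|g(0)|\le CN^{d-4}$.

Under the additional hypothesis, $u$ vanishes on $[t_0+N^{-1/2},T]$. So (5) and the upper bound in (4) give $E\le CI+CNB+o(E)+\epsilon_\lambda$. Finally, $E\ge cN^{-2}$. ∎

For $z\in\mathbb C$, write $\Delta_z\Psi(t)=(\Psi(t)-\Psi(z))/(t-z)$. The next lemma shows that each such division reduces the effect of the regularizer by a factor of order $N$.

**Lemma 5.** *The following hold.*

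*(a) If $\Psi$ is a polynomial of degree less than $m$ with $|\Psi|\le e^{CN}$ on the unit disc, then $\int\Psi S=\epsilon_\lambda$.*

*(b) For $d\ge3$, the number $Q=\int t^{-1}S\,dt$ satisfies $|Q|\le CN^{2-d}$.*

*(c) We have $\int GS=-B+\epsilon_\lambda$. If $z=0$, or if $G(z)=0$ and $|z|\le\kappa$, then*

$$\Bigl|\int(\Delta_zG)S\Bigr|\le\frac{2B}m+\epsilon_\lambda .$$

*If $(t-z)(t-z')$ divides $G$ and $|z|,|z'|\le\kappa$, then*

$$\Bigl|\int(\Delta_{z'}\Delta_zG)S\Bigr|\le\frac{4B}{m^2}+\epsilon_\lambda .$$

*Proof.* Part (a) follows from (3) and Cauchy's estimate, because $c_m=\lambda^{-0.2+o(1)}$.

For (b), let $A(t)=A_{\lfloor m/d\rfloor}(t/T)^d$. By (P1), part (a) applies to $(1-A)/t$. Hence

$$|Q|\le C\int_0^TA(t)\,t^{\alpha-1}dt+\epsilon_\lambda\le CN^{-2\alpha}.$$

For (c), let $\Psi$ be one of the three functions integrated against $S$. It is bounded by $e^{CN}$ on the unit disc. To see this, apply the maximum principle on a circle of bounded radius that stays at distance at least one from $z$ and $z'$.

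Write $\Psi=\Psi^e-\Psi^F$, where the two terms come from applying the same divisions to $e^t$ and to $F$. The formula

$$(\Delta_z\Phi)_j=\sum_{i\ge0}z^i\Phi_{j+i+1}\tag{6}$$

gives $|\Psi^e_j|\le e^{2\kappa}/j!$. Splitting the sum at $j=D$ and using (3) shows that $\sum_j|\mu_j|/j!=\epsilon_\lambda$. Hence $\int\Psi^eS=\epsilon_\lambda$. Also, all coefficients of $\Psi^F=\Psi^e-\Psi$ are at most $e^{CN}$.

Let $\|\Phi\|_m^2=\sum_{j\ge m}c_j|\Phi_j|^2$. For $j\ge m$ we have $c_{j+1}/c_j\ge m^2$. So (6) gives $\|\Delta_z\Phi\|_m\le(2/m)\|\Phi\|_m$ whenever $|z|\le m/2$.

Now apply (2) to $\Psi^F$. For $\Psi=G$ this gives the first claim. In the other two cases, the tilt and the terms with $j<m$ contribute $\epsilon_\lambda$. The remaining terms contribute at most $\lambda\|F\|\,\|\Psi^F\|_m$, which gives the stated bounds. ∎

In Lemmas 6–8 we assume in addition that $\theta g(0)\ge0$. We use two rules of signs [11, Part Five, Chapter 1]:

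- A real entire function has at most as many positive zeros, counted with multiplicity, as its Taylor coefficients have sign changes.
- The moment sequence of a function on $(0,\infty)$ has at most as many sign changes as the function.

**Lemma 6.** *The positive zeros of $G$ are simple and lie in $(0,t_0)$, and $G>0$ on $[t_0,\infty)$. Their number $Z$ is at least $m-1$. The measure $d\nu=(t_0-t)GS\,dt$ is nonnegative.*

*Proof.* By (3), $\lambda c_jG_j$ is the $j$th moment of $V\,dt-\theta\delta_0$, where

$$V=\omega t^\alpha e^{-t}(\lambda\pi^{-d/2}-s).$$

For small $\lambda$, the function $V$ has the sign of $-G$ on $(0,t_0)$, and it is positive on $(t_0,\infty)$.

The atom adds no sign change. If $G(0)=0$, only the coefficients with $j\ge1$ matter, and they do not involve the atom. Otherwise the atom is zero or has the sign of $V$ near $0$. We may then spread it over a short interval and pass to the limit. Thus $G$ has at most as many positive zeros as $V$ has sign changes.

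Let $Z$ be the number of sign changes of $G$ in $(0,t_0)$, and recall that $G>0$ for large $t$. If $G$ were negative immediately to the left of $t_0$, then $V$ would have $Z$ sign changes and $G$ at least $Z+1$ positive zeros. So $G$ is positive there, and it has at most $Z+1$ positive zeros. The number of these zeros has the parity of $Z$, so it equals $Z$. This proves the first assertion and $\nu\ge0$.

Let $z_1,\dots,z_Z$ be the positive zeros, and put $\Psi=(t_0-t)\prod_i(t-z_i)$. Then $\Psi S\ge0$. Suppose $Z+1<m$. The leading coefficient of $\Psi$ is $-1$, so (P1) gives

$$\int\Psi S\ge c\int_{t_0/2}^{t_0}|\Psi|\ge e^{-CN}.$$

This contradicts Lemma 5(a). ∎

**Lemma 7.** *In the disc $|z|\le\kappa$, the function $G$ has at most one zero outside $(0,t_0)$, counted with multiplicity. Such a zero lies in $[-\kappa,0]$ and satisfies*

$$\Bigl|\int\frac{d\nu}{t-z}-B\Bigr|\le\frac B8+\epsilon_\lambda.\tag{7}$$

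*Proof.* At any zero $z$ in the disc,

$$\frac{(t_0-t)G}{t-z}=-G+(t_0-z)\Delta_zG .$$

Since $(\kappa+T)/m\to1/20$, Lemma 5(c) gives (7).

Suppose there are two zeros $z,z'$ outside $(0,t_0)$. By Lemma 6, we may take them to be complex conjugates or both nonpositive. In either case $(t-z)(t-z')=|t-z||t-z'|$ for $t>0$. Put $Y=\int|t-z|^{-1}d\nu$. Then

$$\frac Y{\kappa+T}\le\int\frac{d\nu}{(t-z)(t-z')}=\int\bigl(-\Delta_zG+(t_0-z')\Delta_{z'}\Delta_zG\bigr)S\le\frac{3B}m+\epsilon_\lambda .$$

So $Y\le B/6+\epsilon_\lambda$, whereas (7) gives $Y\ge7B/8-\epsilon_\lambda$. Hence $Y=\epsilon_\lambda$. But Lemma 3 gives $Y\ge cN^{-5}$, a contradiction.

Nonreal zeros come in pairs, so a single exceptional zero is real. It is nonpositive by Lemma 6. ∎

We also need Landau's lemma [14, §3.9]. If $\Phi$ is analytic and $|\Phi/\Phi(z_0)|<e^M$ on $|z-z_0|\le r$, with $M>1$, then for $|z-z_0|\le r/4$,

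$$\frac{\Phi'(z)}{\Phi(z)}=\sum_{\zeta}\frac1{z-\zeta}+O\Bigl(\frac Mr\Bigr).$$

The sum runs over the zeros with $|\zeta-z_0|\le r/2$, and the implied constant is absolute.

**Lemma 8.** *If $d\ge3$ and $G(-\kappa)=0$, then $(-1)^Zg(0)\ge cN^{d-4}$.*

*Proof.* We first verify the hypothesis of Lemma 4. We have $G(t_1)\ge1$, and $|G(z)|\le(1+\|f\|)e^{|z|}<e^\Lambda$ for $|z-t_1|\le\kappa$. Apply Landau's lemma on this disc. By Lemmas 6 and 7, all zeros in the sum are real and smaller than $t_0$. Therefore, on $[t_0,T]$,

$$\frac{g'}g=\frac{G'}G-1\ge\frac ZT-O(\log\Lambda)\ge cN .$$

Since $g(t_1)\ge1$, it follows that $g\ge2$ on $[t_0+N^{-1/2},T]$. Thus $I+NB\ge cN^{-2}$.

Put $I_1=\int t^{-1}d\nu$, so that $I_1\ge cI$. From (7) at $z=-\kappa$ we obtain

$$B\le\frac87\int\frac{d\nu}{t+\kappa}+\epsilon_\lambda\le\frac{CI_1}N+\epsilon_\lambda .$$

Hence $I_1\ge cN^{-2}$ and $B=o(I_1)$. On the other hand, Lemma 5(c) gives

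$$I_1=t_0G(0)Q+t_0\int(\Delta_0G)S-\int GS=t_0G(0)Q+O(B)+\epsilon_\lambda .$$

So $|G(0)Q|\ge cN^{-2}$, and Lemma 5(b) yields $|g(0)|=|G(0)|\ge cN^{d-4}$. The sign is $(-1)^Z$, because $G(t_0)>0$ and $G$ has $Z$ simple zeros in $(0,t_0)$. ∎

**Lemma 9.** *Let $d\ge3$. There is a sequence $\lambda^{(j)}\to0$, defined for all large integers $j$, such that at $\lambda=\lambda^{(j)}$ and $\theta=(-1)^j\lambda^a$,*

$$(-1)^j\bigl(1-f_{\lambda,\theta}(0)\bigr)\ge cN^{d-4}.$$

*Proof.* Let $f_\lambda$ minimize $J_\lambda(f)+\lambda^a|1-f(0)|$. By the subgradient condition it is a tilted solution with $\theta g(0)\ge0$. Moreover, $\theta=\lambda^a\operatorname{sgn}g(0)$ when $g(0)\neq0$. Strong convexity makes $\lambda\mapsto f_\lambda$ continuous in $H$. So the associated function $G_\lambda$ depends continuously on $\lambda$, locally uniformly on $\mathbb C$.

Let $W(\lambda)$ count the zeros of $G_\lambda$ in the open disc $|z|<\kappa(\lambda)$. By Lemma 7, the only possible zero on the boundary circle is a simple zero at $-\kappa(\lambda)$. Call $\lambda$ *critical* if this zero is present. By Hurwitz's theorem, $W$ is constant near every noncritical value. Near a critical value $\lambda$ it takes only the values $W(\lambda)$ and $W(\lambda)+1$. At a critical value, $W=Z$ by Lemma 7. Finally, $W(\lambda)\to\infty$ as $\lambda\to0$ by Lemma 6.

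Fix a small $\bar\lambda$ and let $j\ge W(\bar\lambda)$. The set $\{\lambda\le\bar\lambda:W(\lambda)\le j\}$ is nonempty, closed and bounded away from zero. Let $\lambda^{(j)}$ be its minimum. Since $W\ge j+1$ at all smaller values, $\lambda^{(j)}$ is critical and has $Z=W=j$. As $W$ is locally bounded, $\lambda^{(j)}\to0$. Lemma 8 completes the proof. ∎

**Lemma 10.** *Almost surely, for all large $n$ and all $\lambda\in[\lambda_{n+1},\lambda_n]$, we have $J_\lambda(\hat f_n)\le\min J_\lambda+\lambda^{2a}$.*

*Proof.* Let $J=J_{\lambda_n}$, let $\hat J$ be its empirical version, and let $\mathcal F=\{f\in H:J(f)\le2\}$. The expansion of $e^{2\langle x,x'\rangle}$ shows that the homogeneous part of degree $j$ of $e^{\|x\|^2}f(x)$ is bounded by $\|f\|(2\|x\|^2)^{j/2}/\sqrt{j!}$. So on the support of $P$, every $f\in\mathcal F$ is within $1/n$ of $e^{-\|x\|^2}\Pi(x)$ for a polynomial $\Pi$ of degree $O(N_n)$.

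The $L_1$ norm of $\Pi$ on the inner ball is bounded. Applying (P1) in each coordinate gives $|\Pi|\le n^{o(1)}$ on the support. Thus $\mathcal F$ is bounded there by $n^{o(1)}$, and has a uniform $O(1/n)$-net of log-cardinality $O(N_n^d\log n)$. By Hoeffding's inequality and the Borel–Cantelli lemma, eventually

$$\sup_{\mathcal F}|\hat J-J|\le\tfrac13n^{-1/3}.$$

Let $f^*$ minimize $J$. If $J(\hat f_n)>J(f^*)+n^{-1/3}$, some $f\in\mathcal F$ on the segment from $f^*$ to $\hat f_n$ has $J(f)=J(f^*)+n^{-1/3}$. Convexity gives $\hat J(f)\le\hat J(f^*)$, which contradicts the last display.

For $\lambda\in[\lambda_{n+1},\lambda_n]$ we have $J_\lambda\le J\le(1+O(1/n))J_\lambda$ and $\lambda^{2a}\ge cn^{-1/4}$. The claim follows. ∎

**Proof of Theorem 1.** Take $n$ and $\lambda$ as in Lemma 10, so that $N$ is of order $N_n$. The definition of $f_{\lambda,\theta}$ gives

$$\theta\bigl(1-f_{\lambda,\theta}(0)\bigr)-\theta\bigl(1-\hat f_n(0)\bigr)\le J_\lambda(\hat f_n)-J_\lambda(f_{\lambda,\theta})\le\lambda^{2a}.$$

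For $\theta=\pm\lambda^a$ this reads

$$\pm\bigl(1-\hat f_n(0)\bigr)\ge\pm\bigl(1-f_{\lambda,\pm\lambda^a}(0)\bigr)-\lambda^a.\tag{8}$$

Part 1 follows from Lemma 4 by using both signs in (8). For part 2, choose $n_j$ with $\lambda^{(j)}\in[\lambda_{n_j+1},\lambda_{n_j}]$. Lemma 9 and (8) give $(-1)^j(1-\hat f_{n_j}(0))\ge cN_{n_j}^{d-4}$ for all large $j$. ∎

## 4 General Kernels and the Role of the Smoothing Kernel

Theorem 1 concerns one point and one fixed kernel. The next result drops both restrictions, at the price of a singular marginal distribution. The proofs are in Section 5.

**Theorem 11.** *Let $d\ge1$, and let $\varphi$ be the Fourier transform of a symmetric probability density on $\mathbb R^d$ with finite moments of all orders. Let $\hat f_n$ be the global SVM with kernel $\varphi((x-x')/\gamma_n)$. Suppose that $\lambda_n\to0$, and that $\gamma_n$, $\gamma_n/\gamma_{n+1}$ and $\lambda_n/\lambda_{n+1}$ are bounded. Then there is a compactly supported $P$ with deterministic labels $y(x)$ such that, almost surely, $P$-almost every $x$ satisfies $y(x)\hat f_n(x)<0$ for infinitely many $n$.*

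**Discussion of Theorem 11.** The theorem covers Gaussian and inverse multiquadric kernels, with fixed or polynomially shrinking widths. The distribution may depend on the schedule. The condition $\lambda_n\to0$ matters: for $\lambda_n>1$ all dual variables are at their upper bound, and the SVM reduces to a kernel voting rule.

**Proposition 12.** *In (1), let $k(x,x')=e^{-\|x-x'\|^2}$ and $K=\mathbf 1[\|x-x_0\|\le\sigma_n]$. Suppose that $\sigma_n\to0$, $\sigma_n^2/\lambda_n\to0$ and $n\sigma_n^d/\log n\to\infty$. Under A1, the LSVM almost surely predicts the Bayes label at $x_0=0$ for all large $n$. For arbitrary $P$, the same holds at almost every $x_0$ with $\eta(x_0)\ne1/2$.*

**Discussion of Proposition 12.** This is an elementary counterpart of Theorem 1 of [4], included for comparison. Take $d\ge5$ and $\beta<2/d$, so that a suitable $\sigma_n$ exists. The local and global SVMs then share the loss, the Mercer kernel and the sequence $\lambda_n$, and only the local one is eventually correct at the centre.

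## 5 Proofs of Theorem 11 and Proposition 12

If a label is flipped with probability $q<1/2$, the expected hinge loss at margin $1-v$ is $2q+\psi_q(v)$, where

$$\psi_q(v)=(1-q)v_++q(2-v)_+-2q .$$

We have $\psi_q(v)\ge\min\{q,1-2q\}|v|$. Also $\psi_q(v)\ge(1-2q)v$, with equality on $[0,2]$. The next lemma shows that one negative point can make polynomial fits of different degrees fail at many different positive points.

**Lemma 13.** *Let $M\ge1$, and let $\mathcal Q\subset(0,1/2)$ be compact. There are a finite set $\mathcal T\subset[0,1]$, a probability $w$ with support $\mathcal T$, and distinct $\xi_0,\dots,\xi_M\in\mathcal T$ with $w(\xi_j)\ge w(\xi_0)/2$, with the following property. Let $y(\xi_0)=-1$ and $y=1$ elsewhere. For $q\in\mathcal Q$ and $1\le j\le M$, every minimizer of*

$$\mathcal E_q(p)=\sum_{\xi\in\mathcal T}w(\xi)\,\psi_q\bigl(1-y(\xi)p(\xi)\bigr)$$

*over polynomials of degree at most $M+j$ has $p(\xi_j)<-1/2$.*

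*Proof.* We may normalize the points and weights at the end. Take $\xi_0=0$ and $\xi_i=A^i$ for $1\le i\le M$, and give $\xi_i$ the weight $w_i=2-i/M$. Put $\pi_l(x)=\prod_{1\le i<l}(1-x/\xi_i)$.

Choose a polynomial $U$ of degree $M+1$ with simple real roots, $U(0)=1$ and $U(\xi_l)=1/\pi_l(\xi_l)$ for $l\ge1$. To obtain one, add a large multiple of $\prod_{i=0}^M(x-\xi_i)$ to the Lagrange interpolant. The polynomials $g_l=U\pi_l$ then satisfy $g_l(0)=g_l(\xi_l)=1$, and $|g_l(\xi_i)|\le1/(A-1)$ for $i\notin\{0,l\}$.

First restrict $g=1-p$ to vanish at the roots of $U$, so that $g=\sum_{l=1}^jb_lg_l$. Put $b_0=2-\sum_{l=1}^jb_l$. As $A\to\infty$, the cost converges locally uniformly to

$$\sum_{l=0}^jw_l\psi_q(b_l)\ \ge\ 2(1-2q)w_j+\sum_{l<j}(w_l-w_j)\psi_q(b_l).$$

The unique minimizer of this limit has $b_j=2$ and all other $b_l=0$. The costs are coercive uniformly in large $A$ and in $q\in\mathcal Q$. So we can fix $A$ such that all restricted minimizers have $g(\xi_j)>7/4$.

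Now add the roots of $U$ as positive points of weight $W$, and drop the restriction. Comparison with $g=0$ shows that, as $W\to\infty$, minimizers stay bounded at the $\xi_i$ and tend to zero at the roots. Their remainders modulo $U$ therefore tend to zero. Hence every limit of their values at the $\xi_i$, along convergent $q$, comes from a restricted minimizer. For large $W$ this gives $g(\xi_j)>3/2$ for all $j$ and $q$. ∎

**Proof of Theorem 11.** We nest these configurations at decreasing scales along one coordinate axis. Combining bad blocks in this way is the classical approach to divergence examples, as in Kolmogorov's [8].

*The distribution.* For $b\ge1$, take the configuration of Lemma 13 with $M=2\cdot8^b$ and $\mathcal Q=[8^{-b-2},1/3]$. Its negative mass $\varepsilon$ is at most $8^{-b}$, and $\xi_1,\dots,\xi_M$ have total mass at least $8^b\varepsilon$. Form block $b$ by repeating it $\lceil8^{-b}/\varepsilon\rceil$ times. Concatenating the blocks gives configurations $(\mathcal T_l,w_l,y_l)$, $l\ge1$. Draw independent digits $\zeta_l\sim w_l$ and set

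$$x=\sum_l\rho_l\zeta_l,\qquad y=\prod_ly_l(\zeta_l).$$

The scales are chosen below. We take $\rho_{l+1}\le\rho_l/2$, and small enough that $x$ determines its digits.

The negative masses in block $b$ sum to between $8^{-b}$ and $2\cdot8^{-b}$. By the Borel–Cantelli lemmas, almost every $x$ has finitely many negative digits, and infinitely many digits among the points $\xi_1,\dots,\xi_M$ of their configurations. For $l$ in block $b$, the probability $q_l$ that $\prod_{i>l}y_i(\zeta_i)=-1$ satisfies

$$8^{-b-2}\le\tfrac12\bigl(1-e^{-2\cdot8^{-b-1}}\bigr)\le q_l\le\tfrac27 .$$

*Two kernel estimates.* At width $\gamma$, derivatives along the axis satisfy $|h^{(i)}|\le C_i\gamma^{-i}\|h\|$.

Conversely, fix a finite set $\mathcal Z$ and an order $r$. Any values $v_{z,i}$ of $\gamma^ih^{(i)}(z)$, for $z\in\mathcal Z$ and $i\le r$, are attained by some $h$ with $\|h\|\le C\max|v_{z,i}|$, uniformly over bounded $\gamma$. Indeed, the Gram matrix of these functionals is positive definite, because a nonzero exponential polynomial vanishes only on a null set. It is continuous in $\gamma$. By the Riemann–Lebesgue lemma, it has a positive definite block diagonal limit as $\gamma\to0$.

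*Choice of scales.* Suppose $\rho_1,\dots,\rho_{l-1}$ are fixed. Let $\mathcal Z$ be the set of values $z=\sum_{i<l}\rho_i\zeta_i$, and let $\chi_z=\prod_{i<l}y_i(\zeta_i)$. Fix $j\le M$ and put $r=M+j$.

For a trial value $\rho=\rho_l$, let $n$ be the first index with $\gamma_n\lambda_n^{1/(2r+1)}\le\rho$. As $\rho\to0$ we have $n\to\infty$. By the bounded ratios, $\delta=\rho/\gamma_n$ is of order $\lambda_n^{1/(2r+1)}$. Hence

$$\lambda_n\delta^{-2r}\to0,\qquad\delta^{r+1}/\sqrt{\lambda_n}\to0 .$$

We will require $\rho_{l+1}\le\gamma_n\lambda_n$. Then every $h$ with $\lambda_n\|h\|^2\le2$ satisfies $h(x)=p_z(\zeta_l)+o(1)$ uniformly on the support, where $p_z$ is the Taylor polynomial of degree $r$ of $\xi\mapsto h(z+\rho\xi)$. This applies in particular to $\hat f_n$.

Let $p^*$ minimize $\mathcal E_{q_l}$ in degree $r$. The second kernel estimate gives a function $h$ with $p_z=\chi_zp^*$ for all $z$, and with $\lambda_n\|h\|^2=O(\lambda_n\delta^{-2r})\to0$.

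The empirical frequencies of $(z,\zeta_l,y)$ converge in probability to positive limits, and their law does not depend on the scales. Since $\hat f_n$ has empirical risk at most one, its polynomials $p_z$ are bounded on $\mathcal T_l$ in probability. Comparing $\hat f_n$ with $h$ now gives

$$\sum_z\mathbb P[z]\,\mathcal E_{q_l}(\chi_zp_z)\le\mathcal E_{q_l}(p^*)+o_{\mathbb P}(1).$$

By Lemma 13 and coercivity, with probability tending to one, $\chi_z\hat f_n(x)<0$ at every support point with $\zeta_l=\xi_j$. This convergence is uniform over the admissible later scales.

Choose $\rho_l$ so small that the $M$ sample sizes, one for each $j$, exceed $l$, and that the total failure probability is at most $2^{-l}$. Almost surely only finitely many levels fail. For almost every $x$ there are infinitely many levels at which $\zeta_l\in\{\xi_1,\dots,\xi_M\}$ and $y(x)=\chi_z$. Each such level that does not fail gives an $n>l$ with $y(x)\hat f_n(x)<0$. ∎

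**Proof of Proposition 12.** By symmetry, assume $\eta(x_0)>1/2$. The window has probability at least $c\sigma_n^d$, and the average of $\eta$ over it tends to $\eta(x_0)$. This is immediate at the origin under A1, and it holds almost everywhere for arbitrary $P$ [3]. Let $n_\pm$ count the two labels in the window. Chernoff's bound and the Borel–Cantelli lemma give $n_+/(n_++n_-)\to\eta(x_0)$ almost surely.

The solution $f$ of (1) has $\|f\|^2\le2/\lambda_n$. So $|f(x)-f(x_0)|\le2\sigma_n/\sqrt{\lambda_n}<1$ in the window for large $n$. If $f(x_0)\le0$, every positive example in the window has margin less than one, and its dual variable is at its upper bound. The representer formula [12, Chapter 5] then gives $n\lambda_nf(x_0)\ge e^{-\sigma_n^2}n_+-n_->0$, a contradiction. ∎

## 6 Discussion and Open Problems

Our results show that the smoothing kernel in (1) provides a guarantee that a Gaussian Mercer kernel alone does not, even on a very regular distribution. Several questions remain.

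- In dimension four the output at the centre does not converge. Whether its sign keeps changing depends on constants that we have not computed.
- Theorem 1 assumes a fixed width and no offset. We do not know how fast the width must shrink to restore consistency at the centre.
- The marginal distribution in Theorem 11 is singular. We do not know whether the errors can recur on a set of positive probability when the marginal has a density.
- Both proofs use infinite smoothness of the kernel, and neither applies to Laplace or Matérn kernels.

## References

[1] S. Barthelmé, P.-O. Amblard, N. Tremblay and K. Usevich. Gaussian process regression in the flat limit. arXiv:2201.01074.

[2] I. Blaschzyk and I. Steinwart. Improved classification rates for localized SVMs. arXiv:1905.01502.

[3] L. Devroye. On the almost everywhere convergence of nonparametric regression function estimates. *Annals of Statistics* 9, 1981.

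[4] R. Ganti and A. Gray. Local support vector machines: formulation and analysis. arXiv:1309.3699.

[5] R. Hable. Universal consistency of localized versions of regularized kernel methods. *Journal of Machine Learning Research* 14, 2013.

[6] Y. Hou and Y. Li. Kernel ridge regression over Hölder classes: function and derivative losses. arXiv:2607.26065.

[7] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[8] A. Kolmogorov. Une série de Fourier–Lebesgue divergente presque partout. *Fundamenta Mathematicae* 4, 1923.

[9] M. Pinsky, N. Stanton and P. Trapa. Fourier series of radial functions in several variables. *Journal of Functional Analysis* 116, 1993.

[10] S. Pohozaev. Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$. *Soviet Mathematics Doklady* 6, 1965.

[11] G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*. Springer, 1976.

[12] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

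[13] I. Steinwart. Consistency of support vector machines and other regularized kernel classifiers. *IEEE Transactions on Information Theory* 51, 2005.

[14] E. C. Titchmarsh. *The Theory of the Riemann Zeta-Function*, second edition. Oxford University Press, 1986.

[15] E. Vazquez and J. Bect. Pointwise consistency of the kriging predictor with known mean and covariance functions. arXiv:0912.1479.

[16] A. Zakai and Y. Ritov. Consistency and localizability. *Journal of Machine Learning Research* 10, 2009.
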